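# Counting irrational decision-makers on arbitrary menus and budgets

Claude

*Autonomous unpublished manuscript*

**Abstract.** How many members of a population can be irrational, given its aggregate choices? Caliari and Petri answer with their correlation bounds when the observed menus are rich. We answer for every finite collection of menus, and for every finite collection of linear budgets whose intersections are chosen with probability zero. The largest irrational fraction is computable in polynomial time. For budgets, it is obtained from the correlation bounds by replacing rankings with arrays that satisfy Marschak's triangle inequalities. The correlation bounds themselves remain exact when all binary menus are observed, and when there are two goods. In the latter case we obtain the whole identified set of the rational fraction in closed form. With three goods the bounds can hold although almost everyone must be rational. On $K$ menus, their worst-case error is a factor $(\log K)^{1+o(1)}$. Finally, the number of choices per person needed to identify the irrational fraction up to a fixed error is of order $\sqrt K$ when the menus include all pairs and triples, $O(K^{2/3})$ with two goods, and of order $K$ for some budgets with three goods.

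**Keywords:** Stochastic choice, random utility, revealed preference, partial identification.

**JEL Classification:** C14, D11, D91.

## 1. Introduction

A random utility model (RUM) explains choice frequencies as the aggregate of many preference maximizers. Caliari and Petri (2024), henceforth CP, show that the same frequencies can often be explained by a population in which nobody maximizes anything. When all menus of two and three alternatives are observed, this is possible exactly when their *correlation bounds* hold. The same bounds give the largest fraction of decision-makers who can be irrational.

CP extend their theorem to collections of menus that they call rich. Two leading sources of data are not covered: experiments with binary menus only, and cross-sections of consumer demand on many budgets. We determine the largest irrational fraction on every finite domain, including these two. An example shows why new inequalities are needed.

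**Example 1.** There are three goods, income is one, and the price vectors are $(2,1,1)$, $(1,2,1)$ and $(1,1,2)$. On each budget a fraction $\varepsilon\le 2/3$ of consumers spend everything on the expensive good. The others split their income equally between the cheap goods.

The first bundle costs $1/2$ at the other two price vectors, and the second costs $3/2$. Hence a consumer is irrational exactly when she buys the expensive good on at least two budgets.

A correlation bound reasons as follows. Everyone who avoids the expensive good on the first two budgets is rational, so at most $2\varepsilon$ are irrational. A better argument is that the average consumer buys the expensive good $3\varepsilon$ times, so at most $3\varepsilon/2$ are irrational. This is attained by spreading the irrational consumers evenly over the three pairs of budgets. At $\varepsilon=1/2$ every correlation bound holds, yet a quarter of the population must be rational. ◁

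The first argument ranks the budgets and counts the purchases that contradict the ranking. The second treats each budget as ranked above each other one with weight $1/2$. Our characterization for demand (Theorem 3.2) says that such fractional rankings give all the restrictions there are, for any number of goods and budgets. The admissible weights are those satisfying the triangle inequalities of Marschak (1960). These inequalities are known not to characterize rational populations, but they are exactly what is needed to characterize irrational ones.

This result follows from a formula for arbitrary menus (Theorem 3.1), which also gives a polynomial-time algorithm. It is therefore easy to decide whether everyone can be irrational, although deciding whether everyone can be rational is NP-hard.

We then ask how far CP's simpler bounds reach. They are exact whenever all binary menus are observed, and for two goods (Theorem 4.1). With three goods they can be wrong by an unbounded factor, even for a RUM. On no domain is this factor much more than logarithmic in the number of menus (Theorem 4.3).

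The last part of the paper gives the full identified set of the rational fraction for two goods (Theorem 5.1), and studies what is gained by linking several choices of the same person (Theorem 6.1).

### 1.1. Related Literature

That irrational individuals can form a well-behaved aggregate goes back to Becker (1962). Regenwetter, Dana and Davis-Stober (2011) and Birnbaum (2011) debate the point for binary choice, and Lin (2020) gives an analogous example for expected utility.

Apart from CP, the closest work is Hoderlein and Stoye (2014), who obtain sharp bounds on the irrational fraction for a pair of budgets; see also Im and Rehbeck (2022). Our demand setting is that of Kitamura and Stoye (2018). Chang, Saito and Zhu (2026a,b) study descriptions of the RUM polytope and its complexity. We study the convex hull of the *irrational* choice functions. To our knowledge, it had not been characterized for general menus or budgets.

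Several tools are borrowed. Hailperin (1965) bounds the probability of a Boolean event by linear programming, and Zemel (1982) applies this method to networks. The reduction of cycle inequalities to triangle inequalities is as in Newman and Vempala (2001). Lemma A.1 parallels the localization of Abdi, Cornuéjols, Guričanová and Lee (2020).

Theorem 4.3(a) adapts the region-growing argument of Seymour (1995) and Even, Naor, Schieber and Sudan (1998). An extra step is needed because our network has short cycles that are not violations. Theorem 4.3(b) realizes, with three goods, the iterated blow-up of a directed cycle (see Bondy, 1997). Boodaghians and Vetta (2015) realize other digraphs with three goods. Sources for the last two theorems are given where they are used.

## 2. Preliminaries

Let $X$ be a set of $N$ alternatives and $\mathcal A$ any collection of $K$ nonempty subsets of $X$, called menus. A stochastic choice function $\rho$ gives a probability distribution $\rho(\cdot,A)$ on each menu. A choice function $c$ selects one element of each menu. It is *rational* if it maximizes a strict linear order, and *irrational* otherwise.

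An *option* is a pair $(a,A)$ with $\rho(a,A)>0$. A choice function is *feasible* if every $(c(A),A)$ is an option. A *cycle* is a sequence of options
$$(a_1,A_1),\dots,(a_r,A_r),\qquad r\ge2,$$
with distinct alternatives, distinct menus, and $a_{k+1}\in A_k$ for all $k$ modulo $r$. A finite relation extends to a linear order exactly when it is acyclic. So a feasible choice function is irrational exactly when it contains a cycle.

### 2.1. Representations

A *population* is a probability distribution on choice functions. It *represents* $\rho$ if its marginal at each menu $A$ is $\rho(\cdot,A)$. Let $\mathbb I(\rho)$ be the largest irrational fraction in a representation of $\rho$. In CP's terminology, $\rho$ is a random non-utility model (RNUM) if $\mathbb I(\rho)=1$. It is a RUM if it has an entirely rational representation.

A *rational box* $C$ assigns a nonempty set $C(A)\subseteq A$ to each menu, in such a way that every selection from these sets is rational. Put
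$$\mathbb D(\rho)=\min_{C\text{ rational box}}\ \sum_{A\in\mathcal A}\rho\big(A\setminus C(A),A\big).$$
Every irrational person leaves every rational box at least once. Therefore
$$\mathbb I(\rho)\le\min\{1,\mathbb D(\rho)\}.\tag{1}$$

**Definition 2.1.** The *correlation bounds hold* if $\mathbb D(\rho)\ge1$. They are *exact* if (1) is an equality. ◁

On CP's domains these are their bounds, because every rational box lies in one of their maximally rational correspondences.

### 2.2. Budgets

There are $L$ goods and distinct price vectors $p_1,\dots,p_K\in\mathbb R^L_{++}$, with income one. The analyst observes a distribution $\rho_j$ on $\{x\ge0:p_j\cdot x=1\}$ for each $j$. **Throughout, we assume that $\rho_j\{x:p_i\cdot x=1\}=0$ for $i\ne j$.**

A consumer is a list of bundles $(x_1,\dots,x_K)$. Let
$$S_j=\{i:p_i\cdot x_j<1\}$$
be the set of other budgets at which $x_j$ is affordable. By Afriat's (1967) theorem, she maximizes an increasing utility exactly when the digraph with arcs $i\to j$, $i\in S_j$, is acyclic.

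This is a special case of the menu setting. Take as alternatives the pairs $(j,S)$ with $S=\emptyset$ or $\rho_j(S_j=S)>0$, and put
$$A_i=\{(j,S):j=i\text{ or }i\in S\},\qquad \rho\big((j,S),A_j\big)=\rho_j(S_j=S).$$
The two notions of rationality agree. A representation on these menus gives one on bundles, by drawing $x_j$ from $\rho_j$ conditionally on $S_j$.

The correlation bounds become a minimum over strict rankings $\succ$ of the budgets (Lemma A.2):
$$\mathbb D(\rho)=\min_\succ\ \sum_j\rho_j\big(j\succ i\text{ for some }i\in S_j\big).\tag{2}$$

## 3. Irrational representations on arbitrary domains

A correlation bound charges a penalty of one for each choice outside a box. Example 1 suggests allowing smaller penalties. A *cover* is a nonnegative function $y$ on the options whose sum over every cycle is at least one. Define
$$\varphi(\rho)=\min_{y\text{ cover}}\ \sum_{(a,A)}\rho(a,A)\,y(a,A).$$

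**Theorem 3.1.** *For every finite collection of menus and every $\rho$,*
$$\mathbb I(\rho)=\min\{1,\varphi(\rho)\}.$$
*If the probabilities are given as fractions, then $\mathbb I(\rho)$ and a representation attaining it can be computed in time polynomial in the size of the menus and the data.*

*Proof (sketch).* The dual of the covering problem assigns groups of people to cycles without using any option too often. A cycle prescribes at most one choice per menu, so the unused probability can always fill in the remaining choices. The assignment is found by a network flow program. Appendix B has the details.

For budgets there may be exponentially many sets $S_j$. Nevertheless, an optimal cover is described by one number for each pair of budgets.

A *fractional ranking* is an array $(q_{ij})_{i\ne j}$ with
$$q_{ij}\ge0,\qquad q_{ij}+q_{ji}=1,\qquad q_{ik}\le q_{ij}+q_{jk}.$$
Read $q_{ij}$ as the weight with which $i$ ranks above $j$. The integer solutions are the strict rankings.

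**Theorem 3.2.** *For budgets as in Section 2.2, with any number of goods,*
$$\mathbb I(\rho)=\min\Big\{1,\ \min_q\sum_{j=1}^K\mathbb E_{\rho_j}\Big[\max_{i\in S_j}q_{ji}\Big]\Big\},\tag{3}$$
*where $q$ ranges over fractional rankings and an empty maximum is zero. In particular, $\rho$ is an RNUM if and only if the sum is at least one for every fractional ranking.*

The proof is in Appendix B. Restricting $q$ to integers turns the inner minimum into (2).

**Example 1 (continued).** Every strict ranking gives the sum $2\varepsilon$. The fractional ranking $q\equiv1/2$ gives $3\varepsilon/2$. ◁

The proof uses only the sets $S_j$. With $S_j=\{i:p_i\cdot x_j<e\}$ and $e\le 1$, formula (3) therefore gives the largest fraction of consumers whose Afriat efficiency index is below $e$. It also gives a sampling bound that does not depend on the number of goods.

**Corollary 3.3.** *Let $\hat\rho_j$ be the empirical distribution of $n$ independent draws from $\rho_j$. With probability at least $1-\alpha$,*
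$$|\mathbb I(\hat\rho)-\mathbb I(\rho)|\le K\sqrt{\frac{K\ln2+\ln(K/\alpha)}{2n}}.$$

*Proof.* The $j$th term in (3) equals $\int_0^1\rho_j\big(S_j\cap\{i:q_{ji}>t\}\ne\emptyset\big)\,dt$. Apply Hoeffding's inequality and a union bound to the $K2^{K-1}$ events of the form $S_j\cap I\ne\emptyset$. ∎

## 4. The reach of the correlation bounds

On two central domains, fractional penalties are unnecessary.

**Theorem 4.1.** *The correlation bounds are exact for every $\rho$ if*

*(a) $\mathcal A$ contains all binary menus, or*

*(b) the domain consists of budgets as in Section 2.2 with two goods.*

*Proof (sketch).* If $\mathbb I(\rho)<1$, some optimal cover vanishes on a rational choice function. On both domains, violations arise from one deviation from this function or from two. The deviations that matter only in pairs form a bipartite graph, and this allows the cover to be rounded without loss. See Appendix C.

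Part (a) contains CP's main theorem, and removes the need for ternary menus. It also gives a complete linear description of the mixtures of intransitive binary choices.

**Corollary 4.2.** *Suppose $\mathcal A$ consists of all binary menus. Then $\rho$ is generated by a population in which everyone is intransitive if and only if*
$$\sum_{a\succ b}\rho(b,\{a,b\})\ge1$$
*for every weak order $\succsim$ whose indifference classes have at most two elements.*

*Proof.* A rational box contains the choices of some linear order. It can allow both choices only on pairs adjacent in that order, and no two such pairs can overlap. Conversely, every box of this form is rational. ∎

For all other domains we determine the loss up to powers of $\log\log K$. Let
$$\Gamma(K)=3+12\,\ln(2K)\,\ln\log_2(2K).$$

**Theorem 4.3.**

*(a) For any $K$ menus and any $\rho$, we have $\mathbb I(\rho)\ge\min\{1,\mathbb D(\rho)/\Gamma(K)\}$.*

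*(b) For every integer $g\ge3$ there are $K=g^g$ budgets with three goods such that, for each $m\in\{1,\dots,g-1\}$, some RUM $\rho$ on them satisfies*
$$\mathbb D(\rho)\ge m/2,\qquad \mathbb I(\rho)\le m/g.$$
*Here $g\ge\ln K/\ln\ln K$.*

The proof is in Appendix C.

Part (a) says that CP's qualitative conclusion holds on every domain. Aggregate data can prove that someone is rational only if there is a rational box that the average person leaves fewer than $\Gamma(K)$ times in $K$ choices.

Part (b) says that their exact characterization can fail badly. For $m=2$ the data are a RUM and satisfy all correlation bounds, yet a fraction at least $1-2/g$ of every representing population is rational.

## 5. Discussion I – The rational fraction with two goods

So far we have studied the smallest rational fraction. CP leave open the problem of the largest, which is the separation problem of Apesteguia and Ballester (2021) for RUMs. With two goods, both ends have a closed form.

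**Theorem 5.1.** *For budgets as in Section 2.2 with two goods, the rational fractions of the populations representing $\rho$ form exactly the interval*
$$\Big[\max\{0,1-\mathbb D(\rho)\},\ \ \min_{J}\sum_{j\in J}\rho_j(S_j\cap J=\emptyset)\Big],$$
*where $J$ ranges over nonempty sets of budgets and $\mathbb D$ is given by (2).*

The sum at the upper end is the total probability on the outer envelope of the budget lines in $J$. Every rational consumer makes at least one purchase on that envelope, and nothing else limits the number of such consumers. The proof, in Appendix D, applies the quantile construction of Hoderlein and Stoye (2015) to a suitably chosen part of the population.

## 6. Discussion II – From aggregate data to panels

The *$k$-wave data* of a population are the joint distributions of its choices on all sets of at most $k$ menus. Aggregate data are the case $k=1$. Let $W_k$ be the largest difference in the irrational fraction between two populations with the same $k$-wave data. Thus $W_k$ is the worst-case width of the identified set.

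**Theorem 6.1.**

*(a) Let $N\ge3$, and let $\mathcal A$ contain all binary and ternary menus and no singletons. If $M\ge4$ is an integer and $4Mk^2\le K$, then some population with a rational fraction at least $1-3/M$ has the same $k$-wave data as an entirely irrational one. On the other hand, for every integer $d\ge1$,*
$$W_{d+N\lceil\log_2N\rceil}\le4e^{-2d/\sqrt K}.$$

*(b) There is an absolute constant $C$ such that, for any $K$ budgets with two goods and any $\varepsilon\in(0,1)$, we have $W_k\le\varepsilon$ whenever $k\ge CK^{2/3}\ln(2/\varepsilon)$.*

*(c) For every $n\ge2$ there are $K=8n+4$ budgets with three goods on which an entirely rational population and an entirely irrational population have the same $(n-1)$-wave data.*

The proof is in Appendix D.

In (a) we have $K\ge\binom N3$, so $N\log N=O(\sqrt K)$. For each fixed error, the panel length needed on CP's domain is therefore of order $\sqrt K$. Part (c) shows that with three goods their non-falsifiability result can survive panels covering about one eighth of all budgets.

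## 7. Concluding remarks

On every finite domain, the evidence that aggregate choices give for individual rationality is the value of a tractable linear program. For demand, the passage from two goods to three matters both for the form of this evidence and for the usefulness of panels.

Some questions remain open. We give the largest rational fraction only for two goods. The bounds in Theorem 4.3 differ by a factor of order $(\log\log K)^2$, and we do not know whether the exponent $2/3$ in Theorem 6.1(b) is optimal. The panel results concern identification from exact distributions, and do not give sample sizes.

## Appendix A. Auxiliary results

Write $y(c)=\sum_Ay(c(A),A)$ for a feasible $c$, and $\rho\cdot y$ for the objective defining $\varphi$.

The *network* of $\rho$ has one node for each alternative and each menu. It has an arc $a\to A$ for each option $(a,A)$, and an arc $A\to b$ for each $b\in A$. We identify options with their arcs. The cycles of Section 2 correspond to the simple directed cycles with at least four arcs, which we call *long*. The only other simple directed cycles have the form $a\to A\to a$.

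**Lemma A.1.** *If $\varphi(\rho)<1$, some optimal cover vanishes on a feasible rational choice function.*

*Proof.* Let $y$ be optimal, let $m_A$ be its minimum over the options at $A$, and put $m=\sum_Am_A\le\varphi<1$. Define
$$y'(a,A)=\frac{y(a,A)-m_A}{1-m}.$$
Then $y'\ge0$, and $y'(c)\ge1$ for every feasible irrational $c$. Also $y'$ vanishes on some feasible $c_0$, which must therefore be rational.

Any cycle can be completed by the choices of $c_0$ to a feasible irrational function. Hence $y'$ is a cover. Finally, $\rho\cdot y'=(\varphi-m)/(1-m)\le\varphi$. ∎

**Lemma A.2.** *Formula (2) holds.*

*Proof.* Given a ranking, let $C(A_j)$ consist of the alternatives $(j,S)$ for which all of $S$ ranks above $j$. It contains $(j,\emptyset)$. This is a rational box, and its cost is the sum in (2).

Conversely, given a rational box, draw $i\to j$ whenever $i\in S$ for some $(j,S)\in C(A_j)$. A simple directed cycle would extend to an irrational selection. So some ranking has $i\succ j$ for every arc $i\to j$. If $S$ contains a budget ranked below $j$, then $(j,S)\notin C(A_j)$. The cost of the box is thus at least the sum for this ranking. ∎

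**Lemma A.3** (Rose, 1958). *With two goods, an irrational consumer has budgets $i,j$ with $i\in S_j$ and $j\in S_i$.*

*Proof.* View each budget line as the graph of an affine function of the quantity of good 1. Consider only the lines in a shortest directed cycle. That cycle has no chord. Hence, for each of its arcs $i\to j$, line $i$ is highest and line $j$ second highest at the abscissa of $x_j$.

In particular, every line is highest somewhere, and the slopes are distinct. A line that is highest somewhere, and whose slope lies between those of $i$ and $j$, is everywhere above the minimum of these two lines. So each arc joins lines that are adjacent in the order of slopes. A simple cycle with this property has length two. ∎

**Lemma A.4.** *Let $\ell_1,\dots,\ell_K$ be distinct affine functions on $\mathbb R^2$. Take finitely many pairs $(j,z)$ such that $\ell_i(z)\ne\ell_j(z)$ for all $i\ne j$. There are $K$ budgets with three goods and, for each pair, a bundle on budget plane $j$ and on no other, with*
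$$S_j=\{i:\ell_i(z)>\ell_j(z)\}.$$

*Proof.* Use the affine change of coordinates
$$(z,h)\mapsto x=\big(z_1+R,\ z_2+R,\ h-R(z_1+z_2)+R^2\big).$$
As a function of $x$, the expression $h-\ell_i(z)$ has gradient $(R-\partial_1\ell_i,R-\partial_2\ell_i,1)$. For large $R$ these gradients are strictly positive, and so are the images of all points $(z,\ell_j(z))$ and $(0,\ell_i(0))$. The inequality $h<\ell_i(z)$ then takes the form $p_i\cdot x<1$ with $p_i\gg0$. Use the image of $(z,\ell_j(z))$ as the bundle. ∎

## Appendix B. Proofs of Theorems 3.1 and 3.2

### B.1. Proof of Theorem 3.1

*Step 1: the upper bound.* If $\mu$ represents $\rho$ and $y$ is a cover, the irrational fraction is at most $\sum_c\mu(c)y(c)=\rho\cdot y$.

*Step 2: attainment.* By linear programming duality, there are weights $\lambda_\gamma\ge0$ on the cycles, with total $\varphi$, such that
$$\sum_{\gamma\ni(a,A)}\lambda_\gamma\le\rho(a,A)\quad\text{for every option }(a,A).\tag{4}$$
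Scale them down, if necessary, to have total $\min\{1,\varphi\}$.

Identify the population with $[0,1]$. Give each cycle $\gamma$ its own interval of length $\lambda_\gamma$, and let the people in that interval make the choices in $\gamma$.

Fix a menu $A$. A cycle has at most one option at $A$, so the people whose choice at $A$ is still unspecified have measure
$$\sum_{a\in A}\Big(\rho(a,A)-\sum_{\gamma\ni(a,A)}\lambda_\gamma\Big).$$
Each term is nonnegative. Going from left to right, divide these people among the alternatives in those amounts. Doing so at every menu gives a representation of $\rho$ in which everyone assigned to a cycle is irrational.

*Step 3: computation.* For each option $e=(a,A)$, introduce a nonnegative flow $f^e$ of value $v_e\ge0$ from $A$ to $a$, avoiding both arcs between these nodes. Maximize $\sum_ev_e$ subject to
$$v_{e'}+\sum_ef^e(e')\le\rho(e')\quad\text{for every option }e'.$$
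This linear program has polynomial size.

Weights satisfying (4) give a feasible solution of the same value, by assigning each cycle to one of its options. Conversely, after discarding circulations, each $f^e$ decomposes in polynomial time into polynomially many simple paths. Adding $e$ to such a path gives a long cycle, and the resulting weights satisfy (4).

The program thus computes $\varphi$ and optimal weights with polynomial support. Step 2 then cuts $[0,1]$ into polynomially many intervals, each carrying one choice function. ∎

### B.2. Proof of Theorem 3.2

Write $y(j,S)$ for the value of $y$ at the option $((j,S),A_j)$. It suffices to show that the inner minimum in (3) equals $\varphi$.

Let $\mathcal Q$ be the set of nonnegative arrays $q$ such that
$$q_{j_1j_2}+q_{j_2j_3}+\dots+q_{j_rj_1}\ge1$$
for all distinct $j_1,\dots,j_r$ with $r\ge2$. The same inequality then holds along every closed walk.

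A fractional ranking belongs to $\mathcal Q$, since the triangle inequalities bound the sum below by $q_{j_1j_r}+q_{j_rj_1}=1$. Hence $y(j,S)=\max_{i\in S}q_{ji}$ is a cover, and $\varphi$ is at most the inner minimum.

Conversely, let $y$ be an optimal cover, and set
$$\bar q_{ji}=\min\big(\{1\}\cup\{y(j,S):i\in S,\ \rho_j(S_j=S)>0\}\big).$$
Then $\bar q\in\mathcal Q$. Indeed, along a cyclic sequence of distinct budgets, either some entry equals one, or the minimizing options form a cycle.

Choose a coordinatewise minimal $q\in\mathcal Q$ with $q\le\bar q$. We check that it is a fractional ranking.

If $q_{ik}>q_{ij}+q_{jk}$, lower $q_{ik}$ to $q_{ij}+q_{jk}$. Each cyclic sum containing this entry becomes the old sum along a closed walk, so it remains at least one. This contradicts minimality.

Next, $q_{ij}+q_{ji}\ge1$, so we may suppose $q_{ij}>0$. By minimality, this entry occurs in a cyclic sum equal to one. The other terms total at least $q_{ji}$, by the triangle inequalities. Hence $q_{ij}+q_{ji}=1$.

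Finally, $\max_{i\in S}q_{ji}\le y(j,S)$ for every option. So the sum in (3) at $q$ is at most $\varphi$. ∎

## Appendix C. Proofs of Theorems 4.1 and 4.3

### C.1. Proof of Theorem 4.1

Fix a feasible rational $c_0$. A *deviation* is an option that $c_0$ does not use. It is *fatal* if substituting it alone into $c_0$ gives an irrational function.

**Lemma C.1.** *Suppose that, for every feasible rational $c_0$, the nonfatal deviations can be labeled left or right with the following property. Every feasible irrational function without fatal deviations uses a left and a right deviation whose joint substitution makes $c_0$ irrational. Then the correlation bounds are exact.*

*Proof.* By (1) and Theorem 3.1, it suffices to show that $\mathbb D\le\varphi$ when $\varphi<1$. Take $y$ and $c_0$ from Lemma A.1. Then $y\ge1$ on fatal deviations, and $y(e)+y(e')\ge1$ for each pair in the hypothesis.

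Draw $t$ uniformly from $(0,1)$. Delete all fatal deviations, the left deviations with $y>t$, and the right deviations with $y\ge1-t$. At least one member of each such pair is deleted, and no option of $c_0$ is. The remaining options therefore form a rational box.

Each option $e$ is deleted with probability at most $y(e)$. The expected cost of the box is thus at most $\rho\cdot y=\varphi$. ∎

*Part (a).* Let $c_0$ maximize $a_1\succ\dots\succ a_N$. The following deviations are fatal:

- any deviation at a menu with three or more alternatives, since it conflicts with a binary choice;
- the reversal of a nonadjacent pair;
- the reversal of $\{a_k,a_{k+1}\}$, if some larger menu contains $a_{k+1}$ and has best element $a_k$.

So each nonfatal deviation reverses a pair $\{a_k,a_{k+1}\}$. Label it left or right according to the parity of $k$.

Suppose $c$ has no fatal deviations and its reversed pairs are disjoint. Transposing these pairs in $\succ$ gives an order that agrees with $c$ on binary menus. By the third item, it does not change the best element of any larger menu. So $c$ is rational.

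An irrational $c$ without fatal deviations must therefore reverse both $\{a_k,a_{k+1}\}$ and $\{a_{k+1},a_{k+2}\}$ for some $k$. These have opposite labels, and they form a cycle with the choice of $a_k$ from $\{a_k,a_{k+2}\}$. Lemma C.1 applies.

*Part (b).* The options on each budget line are disjoint intervals, ordered by the quantity of good 1. Label a nonfatal deviation left or right according to its position relative to the choice of $c_0$ on that line.

Let $c$ be feasible and irrational, without fatal deviations. By Lemma A.3, its choices at some budgets $i,j$ form a cycle. Both are deviations, since otherwise $c_0$ would be irrational or one of them would be fatal.

The two lines cannot be parallel. Let $i$ be the steeper. Choices on these lines form a cycle exactly when the one on $i$ is to the right of the crossing and the one on $j$ is to its left. Since the deviation at $j$ is not fatal, $c_0$ chooses to the left of the crossing on $i$. So the deviation at $i$ is a right deviation. Symmetrically, the deviation at $j$ is a left deviation. Lemma C.1 applies. ∎

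### C.2. Proof of Theorem 4.3(a)

*Idea of the proof.* Treat an optimal cover as a system of lengths. A long cycle forces two menus to be far apart. We cut out a cheap ball around one of them, and repeat.

We must show that $\mathbb D\le\Gamma(K)\varphi$ when $\varphi<1$. If $\varphi=0$, there is no cycle and $\mathbb D=0$. Otherwise take $y$ from Lemma A.1.

Give each option $e$ length $y(e)$ and cost $\rho(e)$. Give the other arcs length and cost zero. Every long cycle has length at least one. We will destroy all long cycles by deleting arcs of positive length. Each menu keeps an option of length zero, so the remaining options form a rational box.

First delete all arcs of length at least $1/3$. This costs at most $3\varphi$. Below, a set of nodes $U$ carries the remaining arcs between its nodes, and $d$ denotes directed distance within $U$.

*Step 1: if $U$ contains a long cycle, it contains menus $s,t$ with $d(s,t)\ge1/3$.*

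Suppose not. Let $A_1,\dots,A_r$ be the menus on the cycle, and $Q_k$ its segment from $A_k$ to $A_{k+1}$. Let $P_k$ and $P'_k$ be shortest paths from $A_1$ to $A_k$ and back. All these paths have length below $1/3$.

The closed walks $P_kP'_k$ and $P_kQ_kP'_{k+1}$ have length below one. They therefore decompose into cycles of two arcs, and so use each arc as often as its reverse. Subtract the arc counts of the first walk from those of the second, and sum over $k$. It follows that the long cycle uses each arc as often as its reverse, which is false.

*Step 2: a cheap ball.* Put $v_0=\varphi/K$ and $\Lambda=\ln\log_2(2K)$. Define
$$\operatorname{vol}(U)=v_0\,|U\cap\mathcal A|+\sum_{e\text{ within }U}\rho(e)y(e)\le2\varphi.$$
Let $s,t$ be as in Step 1, and $v=\operatorname{vol}(U)$. For $0<r<1/6$, put $B_r=\{u\in U:d(s,u)\le r\}$ and
$$V(r)=\operatorname{vol}(B_r)+\sum_{e=(u,u')\text{ leaving }B_r}\rho(e)\big(r-d(s,u)\big).$$
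Define $\tilde V(r)$ in the same way from $t$, with all arcs reversed.

The two balls are disjoint. An arc from the first to the second contributes at most $\rho(e)y(e)$ to $V+\tilde V$, because $d(s,t)>2r$. Hence $V+\tilde V\le v$. Both functions are nondecreasing, so one of them is at most $v/2$ throughout $(0,1/6)$. By symmetry, suppose it is $V$.

The function $V$ is piecewise linear with upward jumps. Its slope is the cost of the arcs leaving $B_r$, and these arcs have positive length. Since $v_0\le V\le v/2$ and $v/v_0\le2K$, the nondecreasing function $-\ln\ln(v/V(r))$ increases by at most $\Lambda$. Its derivative is therefore at most $6\Lambda$ at some $r$. For that $r$, writing $V=V(r)$,
$$\text{cost of the arcs leaving }B_r\ \le\ 6\Lambda V\ln(v/V).\tag{5}$$

*Step 3: induction.* We claim that, if $U$ contains a menu, its long cycles can be destroyed at cost at most $6\Lambda v\ln(v/v_0)$, where $v=\operatorname{vol}(U)$.

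If there is no long cycle, nothing is needed. Otherwise delete the arcs in (5). Every remaining cycle lies within $B_r$ or within $U\setminus B_r$. These are smaller sets, they contain $s$ and $t$ respectively, and their volumes are at most $V$ and $v-V$. By induction on $|U|$, the total cost is at most
$$6\Lambda\Big[V\ln\frac vV+V\ln\frac V{v_0}+(v-V)\ln\frac v{v_0}\Big]=6\Lambda v\ln\frac v{v_0}.$$

Applied to the whole network, this gives $\mathbb D\le3\varphi+12\Lambda\varphi\ln(2K)=\Gamma(K)\varphi$. ∎

### C.3. Proof of Theorem 4.3(b)

*Step 1: a digraph.* The vertices of $G_s$ are the words of length $s$ over $\{0,\dots,g-1\}$. There is an arc $u\to v$ if, at the first position where the words differ, the letter of $v$ is that of $u$ plus one modulo $g$.

Every directed cycle has at least $g$ vertices. Indeed, consider the first position at which its words do not all agree. Along each arc that letter stays fixed or increases by one, so it must pass through all $g$ values.

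Every acyclic vertex set has at most $(g-1)^s$ elements. It must omit some first letter, and induction applies within each remaining first letter.

*Step 2: a realization.* We construct affine functions $\ell_v$ on $\mathbb R^2$, points $w_v$ and numbers $t_v$ such that, for $u\ne v$:

1. $\ell_u(w_v)>\ell_v(w_v)$ if $u\to v$, and $\ell_u(w_v)<\ell_v(w_v)$ otherwise;
2. the linear part of $\ell_v$ strictly exceeds that of $\ell_u$ at $(t_v,1)$.

For $s=1$, take
$$\ell_a(z)=2az_1-a^2z_2,\qquad t_a=a,$$
$$w_a=\big(a-\tfrac34,\,1\big)\ \text{ for }a\ge1,\qquad w_0=-\big(\tfrac{2g-3}4,\,1\big).$$
Since $\ell_a(t,1)=t^2-(a-t)^2$, property 2 holds. For $a\ge1$, the unique highest function at $w_a$ is $\ell_{a-1}$, and the unique second highest is $\ell_a$. At $w_0$ the value of $\ell_a$ increases with the distance of $a$ from $(2g-3)/4$. So the highest is $\ell_{g-1}$ and the second highest is $\ell_0$, again uniquely. This is property 1.

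For the inductive step, let $\Phi_a(z)=(\delta^2z_1+\delta az_2,\ \delta z_2)$. For the word $av$, define
$$\ell_{av}(z)=\ell_a(z)+\eta\,\ell_v\big(\Phi_a^{-1}(z-w_a)\big),\qquad w_{av}=w_a+\Phi_aw_v,\qquad t_{av}=a+\delta t_v.$$
Note that $\Phi_a(t_v,1)=\delta(t_{av},1)$. For words with the same first letter, both properties follow from the inductive hypothesis, for any $\delta,\eta>0$. For different first letters, they follow from the strict inequalities for $s=1$, by taking first $\delta$ and then $\eta$ small enough.

By property 2, $\ell_v$ is strictly highest at a large multiple of $(t_v,1)$. Lemma A.4 now gives one budget for each word $v$, with two bundles on it. The *safe* bundle has $S_v=\emptyset$. The *exposed* bundle has $S_v=\{u:u\to v\}$. A consumer using these bundles is rational exactly when the budgets where she is exposed form an acyclic set.

*Step 3: the data.* Take $s=g$, so $K=g^g$. Let each consumer be exposed on a uniformly drawn set of $m$ budgets and safe elsewhere. Since $m<g$, the aggregate $\rho$ is a RUM.

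In any representation, the average consumer is exposed $m$ times, and an irrational one at least $g$ times. Thus $\mathbb I(\rho)\le m/g$.

For any ranking, the budgets whose exposed bundle is affordable only at higher-ranked budgets form an acyclic set. By (2),
$$\mathbb D(\rho)\ge\frac mK\big(K-(g-1)^g\big)\ge m(1-e^{-1})\ge\frac m2.$$
Finally, $\ln K=g\ln g\ge g$, which gives $g\ge\ln K/\ln\ln K$. ∎

## Appendix D. Other proofs omitted from the main text

### D.1. Proof of Theorem 5.1

The lower end is Theorem 4.1(b). Representations form a convex set, so it remains to establish the upper end, which we denote by $\bar u$.

A rational consumer's digraph is acyclic on every $J$. Hence she has some $j\in J$ with $S_j\cap J=\emptyset$. So the rational fraction is at most $\bar u$.

For attainment, regard $\rho_j$ as the distribution of the quantity $t_j$ of good 1. If line $i$ is steeper than line $j$, let $t_{ij}\in\mathbb R$ be the abscissa where they cross. By Lemma A.3, a consumer is rational unless $t_j<t_{ij}<t_i$ for some such pair.

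Call $j_1,\dots,j_r$ a *chain* if each line is steeper than the next. Define
$$F_j(t)=\min_{\text{chains ending at }j}\ \sum_{k=1}^r\rho_{j_k}\big((s_{k-1},s_k]\big).$$
Here $s_0=-\infty$, $s_r=t$, and $s_k=t_{j_kj_{k+1}}$ otherwise. An interval with reversed endpoints is empty.

There are finitely many chains, and the chain $(j)$ is allowed. Hence $F_j(-\infty)=0$ and
$$0\le F_j(t')-F_j(t)\le\rho_j\big((t,t']\big)\qquad\text{for }t<t'.$$
So $F_j$ is the distribution function of a measure dominated by $\rho_j$. If $i$ is steeper than $j$, appending $j$ to a chain ending at $i$ shows that
$$F_j(t_{ij})\le F_i(t_{ij}).\tag{6}$$

Let $u=\min_jF_j(+\infty)$. Let consumer $\omega\in(0,u)$ choose $t_j=\min\{t:F_j(t)\ge\omega\}$ on budget $j$. These consumers generate measures dominated by the $\rho_j$. By (6), $t_j\le t_{ij}$ implies $t_i\le t_{ij}$, so almost all of them are rational. The remaining mass $1-u$ can draw from the residual measures.

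It remains to see that $u\ge\bar u$. Take a chain attaining $u$, and let $J$ be its set of budgets. Line $j_k$ can be above its neighbors in the chain only on $(s_{k-1},s_k)$. Therefore
$$\bar u\le\sum_{j\in J}\rho_j(S_j\cap J=\emptyset)\le u.\qquad∎$$

### D.2. Proof of Theorem 6.1

Say that a function of $c$ has *degree at most $k$* if it is a sum of functions that each depend on at most $k$ menus. Its mean is determined by $k$-wave data. If such a function is everywhere within $\delta$ of the indicator of rationality, then $W_k\le2\delta$.

*Part (a), upper bound.* We use Chebyshev polynomials $T_d$, as in Linial and Nisan (1990). Put
$$Q(t)=T_d\Big(\frac{K+1-2t}{K-1}\Big)\Big/\,T_d\Big(\frac{K+1}{K-1}\Big).$$
The denominator is at least
$$\frac12\Big(\frac{\sqrt K+1}{\sqrt K-1}\Big)^d\ge\frac12e^{2d/\sqrt K}.$$
So $Q(0)=1$, and $|Q|\le2e^{-2d/\sqrt K}$ on $[1,K]$.

Run merge sort using the binary choices of $c$. It inspects at most $N\lceil\log_2N\rceil$ menus and returns an order $P(c)$. Let $H_P(c)$ be the number of menus on which $c$ does not maximize $P$. Then $c$ is rational exactly when $H_{P(c)}(c)=0$.

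The function $Q(H_{P(c)}(c))$ is a sum over the possible runs of the algorithm. Each term is the indicator of that run times $Q(H_P(c))$ for a fixed $P$. Its degree is thus at most $d+N\lceil\log_2N\rceil$, and the bound follows.

*Part (a), lower bound.* The construction is a variant of that of Špalek (2008). Since $3\binom N3\ge\binom N2$, at least $K/4\ge Mk^2$ menus have three or more alternatives.

Fix an order, and fix a suboptimal alternative in each of these menus. A person of *type $h$* chooses that alternative on $h$ of them, drawn uniformly, and maximizes the order elsewhere. She is rational exactly when $h=0$. The probability of any pattern of choices on at most $k$ menus is a polynomial in $h$ of degree at most $k$.

For the $k+2$ types in $\mathcal H=\{0,1,M,4M,\dots,k^2M\}$, define
$$w_h=\prod_{h'\in\mathcal H\setminus\{h\}}\frac1{h-h'}.$$
By Lagrange interpolation, $\sum_hw_hp(h)=0$ for every polynomial $p$ of degree at most $k$. The normalized positive and negative parts of $w$ are therefore two populations with the same $k$-wave data.

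The signs of $w_h$ alternate. So one population omits type $0$ and is entirely irrational. The other consists of type $0$ and the types $Mj^2$ with $j$ odd. Direct calculation gives
$$\frac{|w_{Mj^2}|}{|w_0|}=\frac1{Mj^2-1}\cdot\frac{2(k!)^2}{(k-j)!\,(k+j)!}\le\frac2{(M-1)j^2}.$$
The sum over odd $j$ is at most $3/(M-1)$. Hence type $0$ has probability at least $(M-1)/(M+2)\ge1-3/M$.

*Part (b).* We use two published results, only to obtain a polynomial.

- For any finite set $R$ and any binary relation on $\{1,\dots,K\}\times R$, a quantum algorithm can decide whether an unknown $f:\{1,\dots,K\}\to R$ has a related pair $(i,f(i)),(j,f(j))$ with $i\ne j$. It uses $O(K^{2/3})$ queries to $f$ and errs with probability at most $1/3$ (Ambainis, 2007; Childs and Eisenberg, 2005).
- The acceptance probability of a quantum algorithm making $T$ queries is a polynomial of degree at most $2T$ in the indicators $\mathbf 1\{f(j)=r\}$ (Beals et al., 2001; Aaronson and Shi, 2004).

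Take $f(j)=S_j$, and the relation "$i\in S_j$ and $j\in S_i$". By Lemma A.3, the algorithm decides whether a consumer is irrational. A majority vote over $O(\ln(2/\varepsilon))$ repetitions reduces the error to $\varepsilon/2$. The rejection probability then has degree $O(K^{2/3}\ln(2/\varepsilon))$, and is within $\varepsilon/2$ of the indicator of rationality.

*Part (c).* We compute parity by paths on a cylinder, an idea used by Hansen, Miltersen and Vinay (2006).

Take the $8n+4$ vertices $(t,a)$, with $0\le t\le2n$ and $a\in\mathbb Z_4$. Join $(t-1,a)$ to $(t,a)$ and to $(t,a+1)$. Also join $(0,0)$ to $(0,1)$, and $(2n,0)$ to $(2n,1)$. This graph can be drawn on a cylinder without crossings, so it is planar.

By Koebe's (1936) theorem, the vertices of a finite planar graph can be represented by discs with disjoint interiors, with adjacent vertices represented by tangent discs. For disc $j$, with center $o_j$ and radius $r_j$, define the affine function
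$$\ell_j(z)=|z|^2-|z-o_j|^2+r_j^2.$$
At $o_j$, the function $\ell_j$ is strictly highest. Where discs $i$ and $j$ touch, $\ell_i=\ell_j$ and all other functions are strictly lower. Slightly inside disc $i$, therefore, $\ell_i$ is highest and $\ell_j$ second highest.

Lemma A.4 gives budgets on which a consumer can have $S_j=\emptyset$, or $S_j=\{i\}$ for any neighbor $i$ of $j$. In the latter case say that $j$ *points to* $i$. She is irrational exactly when her pointers contain a directed cycle.

For $b\in\{0,1\}^n$, select the edges from $(t-1,a)$ to $(t,a+b_i)$ for $t\in\{2i-1,2i\}$. They form four disjoint paths. The path from $(0,a)$ passes through $(2i,\ a+2b_1+\dots+2b_i)$.

Direct this path upward if $a$ is even and downward if $a$ is odd, and let each vertex point to its successor. At the ends of the paths, let $(2n,0)$ point to $(2n,1)$ and $(0,1)$ to $(0,0)$. Let $(2n,2)$ and $(0,3)$ point nowhere.

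If $\sum_i b_i$ is even, the paths through $(0,0)$ and $(0,1)$ close into a cycle. If it is odd, every sequence of pointers ends at $(2n,2)$ or $(0,3)$. So consumer $b$ is rational exactly when $\sum_ib_i$ is odd.

Each pointer depends on at most one bit. At a vertex $(2i,a)$ its direction is fixed by the parity of $a$, and its target depends on one adjacent bit at most. At $(2i-1,a)$ both direction and target depend only on $b_i$.

Let one population be uniform on strings of odd parity, and the other uniform on strings of even parity. Any $n-1$ bits are independent and uniform under both. Hence the two populations have the same $(n-1)$-wave data. ∎
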